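# The control effort of position-only leader following under bounded noise, and the cost of being fully distributed

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies second-order agents with an unknown $\rho$-Lipschitz force that follow a leader using only the positions of their neighbors, measured with errors of size at most $\delta$. We ask for the least peak input that keeps the tracking errors bounded when the initial errors are at the noise level. On every graph of depth $D\ge2$, it is of order $\rho\delta D^2/\ln^2D$. The lower bound holds for all deterministic causal protocols that have no other communication channel.

Fully distributed protocols cannot reach this order. Each of them needs order $\rho\delta D^2$ on infinitely many paths, and a sampled protocol with known $\delta$ and a common clock attains that order on all graphs. If a fully distributed protocol must keep its input proportional to an unknown $\delta$, its effort on paths is at least exponential in $D$. The two polynomial lower bounds also cover event-triggered broadcasting with any triggering rule, provided that agents act on held values and stay idle while all their data are zero.

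## 1. Introduction

A consensus protocol for a large multi-agent system (MAS) is expected to use little communication, few sensors and no knowledge of the whole network. Adaptive coupling gains remove the need to know the Laplacian spectrum [2], and sampled positions can replace velocity measurements [3]. Li, Qiu and Zhao [1] combine these aims in an event-triggered strategy for second-order Lipschitz agents. They motivate their design in two ways: velocity measurements are dropped because they are noisy, and gains are tuned locally because large gains are expensive. Their analysis is noise-free, so it leaves open how much control effort such a strategy needs when noise is present.

For noisy sampled outputs, Ménard et al. [4] obtain practical consensus of Lipschitz agents. Their conditions are sufficient only, and their gains depend on the graph. Necessary conditions are mostly known for linear controllers. They concern disturbance amplification in strings [5, 6], loss of coherence [7], and loss of stability when a network grows without retuning [8].

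The closest earlier work is that of Farnam and Sarlette [9], who prove string instability for nonlinear controllers by using the finite speed of information along a chain. They assume identical controllers and an update period that does not shrink with the length of the chain. They note that their argument fails without the latter assumption, and suggest that imperfect measurements should offset the benefit of fast updates.

We make no assumption on the update period, and derive a speed limit from the noise itself. An agent with input bound $U$ needs time of order $\sqrt{\delta/U}$ to move visibly, and meanwhile an unstable force drives the leader away. Measuring the peak input in units of $\rho\delta$, we obtain the following results in the model of Section 2.3.

a) On every graph of depth $D\ge2$, the optimal effort is of order $D^2/\ln^2D$, whatever the size and spectrum of the graph (Theorems 1 and 4). It is attained by the first-order filter of [1], placed on a spanning tree with unequal bandwidths.

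b) Every fully distributed protocol needs order $D^2$ on infinitely many paths. One such protocol, which knows $\delta$ and uses only discrete relative positions, keeps the errors bounded with effort $O(D^2)$ on all graphs (Theorems 2(a) and 3). Full distribution therefore costs a factor of order $\ln^2D$ in the worst case.

c) If a fully distributed protocol must have a finite effort uniformly over all noise levels, its effort on paths is at least exponential in $D$ (Theorem 2(b)).

To our knowledge, matching bounds of this kind were not previously available. Several ingredients are classical. The time scale $\sqrt{\delta/U}$ is familiar from robust differentiation [10]. Comparing agents with equal neighborhoods is the locality argument of distributed computing [11], and the iteration in Theorem 2(b) is of Lieb–Robinson type [12]. Theorem 3 combines a standard sliding-mode relay with a wake-up wave like those in radio networks [13]. Non-identical controllers were used for platoons in [14]. No theorem of [1] is used.

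Throughout, $\|\cdot\|$ is the Euclidean norm, $|\cdot|$ is the maximum norm, and $b$ is the first unit vector of $\mathbb R^n$. For a signal, $\|\cdot\|_\infty$ is the supremum of its Euclidean norm. For a stable proper transfer function, $\|\cdot\|_1$ is the total variation of its impulse response; it is submultiplicative and bounds the peak-to-peak gain. Bounds on inputs are meant almost everywhere.

## 2. Preliminaries

### 2.1. Some supporting lemmas

For $\varsigma\in\mathbb R$, let $\lambda$ be the positive root of $\lambda^2-\varsigma\lambda-1=0$, and put
$$
S(t)=\frac{e^{\lambda t}-e^{-t/\lambda}}{\lambda+1/\lambda},\qquad \tau(U)=\frac1{\lambda+\sqrt{U/2}} .
$$
The function $S$ is the impulse response of $1/(s^2-\varsigma s-1)$, and $0\le S(t)\le te^{\lambda t}$.

**Lemma 1.** *Let $\ddot z=\varsigma\dot z+z+u$.*

*(i) If $z(0)=\dot z(0)=0$ and $\|u\|\le U$, then $\|z\|<1$ on $[0,\tau(U)]$.*

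*(ii) If $z,\dot z,u$ are bounded on $[0,\infty)$, then $\int_0^\infty e^{-\lambda t}u\,dt=-\dot z(0)-z(0)/\lambda$.*

*Proof.* (i) With $\tau=\tau(U)$, we have
$$\|z\|\le U\int_0^\tau S\le\tfrac12U\tau^2e^{\lambda\tau}=(1-\lambda\tau)^2e^{\lambda\tau}\le e^{-\lambda\tau}<1 .$$
(ii) The function $\zeta=\dot z+z/\lambda$ satisfies $\dot\zeta=\lambda\zeta+u$, and $e^{-\lambda t}\zeta(t)\to0$. ∎

**Lemma 2.** *Let $2^{\nu(k)}$ be the largest power of two dividing $k$, and let $d_k=d\,2^{3\nu(k)/4}$ with $d>0$. Every set $I$ of $m$ consecutive integers in $\{1,\dots,D\}$ satisfies*
$$
\max_{k\in I}d_k\ge d\,(m/2)^{3/4},\qquad \sum_{k\in I}d_k\le4dm+3dD^{3/4}.
$$

*Proof.* The set $I$ contains a multiple of the largest power of two not exceeding $m$, which gives the first bound. At most $m2^{-r-1}+1$ of its elements have $\nu(k)=r$. Summing $d\,2^{3r/4}(m2^{-r-1}+1)$ over $2^r\le D$ gives the second. ∎

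### 2.2. Graph theory

The followers $1,\dots,N$ form a connected undirected graph. At least one of them is *pinned*, that is, linked to the leader $0$. The whole graph is denoted by $\mathcal G$, and $\mathcal N_i$ is the set of neighbors of $i$ in it.

The *depth* of a follower is its distance from the leader. The depth $D$ of $\mathcal G$ is the largest depth of a follower. The path $0-1-\cdots-D$ is denoted by $\mathcal P_D$. Its weights are one, and each follower lists the link toward the leader first.

### 2.3. Problem formulation

The agents obey
$$
\dot x_i=v_i,\qquad \dot v_i=\varsigma v_i+\varphi(t,x_i)+u_i,\qquad i=0,\dots,N,\qquad u_0=0, \tag{1}
$$
with $x_i\in\mathbb R^n$. The following is the class of dynamics in [1], with a scalar velocity coefficient.

**Assumption 1.** The function $\varphi$ is unknown and continuous, and $\|\varphi(t,x)-\varphi(t,x')\|\le\rho\|x-x'\|$. The constants $\rho>0$ and $\varsigma\in\mathbb R$ are known.

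Follower $i$ receives
$$
y_{ij}(t)=x_i(t)-x_j(t)+n_{ij}(t),\qquad j\in\mathcal N_i, \tag{2}
$$
where the noise $n_{ij}$ is a Borel function. It can tell its links apart, all agents share a clock, and there is no other channel.

A *rule* is a deterministic causal map from the signals (2) and the agent's own exact state $(x_i,v_i)$ to $u_i$. It may be nonlinear, adaptive or time-varying, and it may sample (2) whenever it likes. Our constructions do not use the own state; allowing it strengthens the lower bounds. A *protocol* assigns a rule to each follower.

We assume well-posedness in the following sense. The network with prescribed noise has a unique solution, and so does a single agent receiving $y_{ij}=x_i-\hat x_j$ with prescribed locally bounded $\hat x_j$. These solutions continue as long as the inputs stay bounded.

**Definition 1.** A run is *admissible at level $\delta$* if Assumption 1 holds and
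$$\|n_{ij}(t)\|\le\delta,\qquad \|x_i(0)-x_0(0)\|\le\delta,\qquad \|v_i(0)-v_0(0)\|\le\sqrt\rho\,\delta .$$
The *effort* $\Gamma$ of a protocol on $\mathcal G$ is the least number such that, in every admissible run, $\|u_i\|_\infty\le\Gamma\rho\delta$ and the errors $x_i-x_0$, $v_i-v_0$ are bounded for all $i$. If there is no such number, $\Gamma=\infty$.

**Definition 2.** A protocol is *fully distributed* if the rule of an agent depends only on $n,\rho,\varsigma,\delta$ and on its own links: their number, their weights, and which of them, if any, leads to the leader.

On the paths $\mathcal P_D$ with $D\ge3$, a fully distributed protocol thus consists of three rules, for the first, the interior and the last followers.

From now on, the unit of length is $\delta$ and the unit of time is $1/\sqrt\rho$. Then $\rho=\delta=1$, and $\varsigma$ stands for the original $\varsigma/\sqrt\rho$. Constants denoted by $C$ depend only on $\varsigma$ and $n$, and may change from line to line.

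## 3. Main results

We first construct a noise that slows down every protocol. We then derive the lower bounds and give two protocols that match them.

### 3.1. The masking noise

In a *test run*, $\varphi(t,x)=x$, the followers start at rest at the origin, and the leader starts at rest at $b$ or at $-b$. If the inputs and errors are bounded, Lemma 1(ii) gives
$$
\int_0^\infty e^{-\lambda t}u_i(t)\,dt=\frac{x_0(0)}\lambda \tag{3}
$$
for every follower.

Given positive numbers $U_0,U_1,\dots$, put $s_0=0$ and $s_{k+1}=s_k+\tau(U_k)$. We call $[s_k,s_{k+1})$ *slot $k$*. A *masked* test run is generated as follows.

1. At time $s_k$, let $\hat x_j$ be the motion that agent $j$ would perform from its present state with zero input.
2. During slot $k$, each follower $i$ receives $y_{ij}=x_i-\hat x_j$. The noise is therefore $n_{ij}=x_j-\hat x_j$.

This construction has three properties.

**(M1)** If all inputs are bounded by $U_k$ in slot $k$, the noise has norm less than $1$ there. This is Lemma 1(i) applied to $x_j-\hat x_j$.

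**(M2)** If the run is admissible up to $s_k$ and the effort is at most $U_k$, then the run continues through slot $k$, remains admissible, and has inputs bounded by $U_k$ there. Indeed, the noise is continuous in the slot and starts from zero. Until it first reaches norm $1$, the run is the beginning of an admissible run, so the inputs are bounded by $U_k$. Hence the solutions continue, and by Lemma 1(i) the norm $1$ is not reached.

**(M3)** The motion and input of follower $i$ on $[0,s_{k+1})$ are determined by the rules of the followers within distance $k$ of $i$ and the initial states of the agents within distance $k+1$. This follows by induction, because in slot $k$ an agent is affected by its neighbors only through their states at $s_0,\dots,s_k$.

Suppose that both masked test runs are admissible and that the effort $\Gamma$ is finite. By (M3), a follower of depth $D$ applies the same input in both runs until $s_{D-1}$. Subtracting the two identities (3) gives $2/\lambda\le2\Gamma e^{-\lambda s_{D-1}}/\lambda$, that is,
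$$
\lambda s_{D-1}\le\ln\Gamma. \tag{4}
$$

### 3.2. Lower bounds

The first theorem allows the rules to be designed with full knowledge of the graph.

**Theorem 1.** *Consider the MAS (1), (2) on any graph of depth $D$. Every protocol with finite effort $\Gamma$ satisfies*
$$
D\le1+\Big(1+\frac1\lambda\sqrt{\frac\Gamma2}\Big)\ln\Gamma . \tag{5}
$$
*In particular, $\Gamma\ge(\lambda^2/2-o(1))\,D^2/\ln^2D$ as $D\to\infty$.*

*Proof.* Identity (3) shows that $\Gamma\ge1$. Take $U_k=\Gamma$ for all $k$. By (M2), both masked test runs are admissible. Since $s_{D-1}=(D-1)\tau(\Gamma)$, inequality (4) is (5). The last claim is trivial if $\Gamma>D^2$. Otherwise it follows from (5) with $\ln\Gamma\le2\ln D$. ∎

A fully distributed protocol faces a second obstacle. In the early slots its agents cannot know that the network is large, so they may use only the input allowed on a small network.

**Theorem 2.** *Let $\Gamma_D$ be the effort of a fully distributed protocol for (1), (2) on $\mathcal P_D$.*

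*(a) We have $\displaystyle\limsup_{D\to\infty}\Gamma_D/D^2\ge\lambda^2/8$.*

*(b) Suppose that the same rules have effort at most $K$ on $\mathcal P_3$ at every level $\delta>0$. Let $p>\lambda$ solve $p^2-\varsigma p-1=eK$. Then*
$$\Gamma_D\ge(1-\lambda/p)\,e^{\lambda(D-1)/p}\qquad\text{for all }D\ge3 .$$

*Proof.* (a) Suppose that $\Gamma_D\le cD^2$ for all $D\ge D_0$. Put
$$m_k=\max\{D_0,2k+3\},\qquad U_k=cm_k^2 .$$
Fix the sign of $x_0(0)$. We show by induction on $k$ that the masked test runs on all paths $\mathcal P_D$ with $D\ge D_0$ exist and are admissible up to $s_k$.

Assume this for $k$. If $D\le m_k$, then $\Gamma_D\le U_k$. By (M2), the run extends through slot $k$ with inputs bounded by $U_k$.

If $D>m_k$, associate with follower $i$ of $\mathcal P_D$ the follower
$$
i'=\begin{cases}i,&i\le k+1,\\ m_k-(D-i),&D-i\le k,\\ k+2,&\text{otherwise}\end{cases}
$$
of $\mathcal P_{m_k}$. The two followers see the same rules within distance $k$ and the same initial states within distance $k+1$. By (M3), they have the same motion and input on $[0,s_{k+1})$. All inputs on $\mathcal P_D$ are therefore bounded by $U_k$ in slot $k$, and (M1) completes the induction.

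Now (4) gives, for all $D\ge D_0$,
$$
\ln(cD^2)\ge\sum_{k=0}^{D-2}\frac{\lambda}{\lambda+m_k\sqrt{c/2}}=\frac{\lambda}{\sqrt{2c}}\ln D+O(1).
$$
Hence $c\ge\lambda^2/8$.

(b) Take $\varphi(t,x)=x$. The noise-free run on $\mathcal P_3$ in which all agents, including the leader, start at rest at the origin is admissible at every level. Its inputs therefore vanish. So each of the three rules returns zero when the agent is at rest at the origin and receives zero signals.

We may assume $\Gamma_D<\infty$. Consider a noise-free test run on $\mathcal P_D$ and a follower $i\ge2$. Its motion can be reproduced on $\mathcal P_3$ with the leader at rest at the origin. Give its signals to follower $2$, or to follower $3$ if $i=D$, and give zero signals to the other two followers, which then stay at rest. Every noise needed for this is $0$ or $\pm x_j$ with $|j-i|\le1$. The hypothesis yields
$$
\|u_i(t)\|\le K\max_{|j-i|\le1}\ \sup_{t'\le t}\|x_j(t')\|. \tag{6}
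$$

We claim that $\|u_j(t)\|\le\Gamma_De^{pt-(i-1)}$ whenever $j\ge i\ge1$. This is clear for $i=1$. Suppose it holds for $i$. Since $x_j=S*u_j$ and $\int_0^\infty S(t)e^{-pt}dt=1/(eK)$, we get $\|x_j(t)\|\le\Gamma_De^{pt-i}/K$ for $j\ge i$. Then (6) gives the claim for $i+1$.

With $T=(D-1)/p$, identity (3) for follower $D$ now gives
$$
\frac1\lambda\le\Gamma_D\int_0^\infty e^{-\lambda t}\min\{1,e^{p(t-T)}\}\,dt\le\Gamma_De^{-\lambda T}\Big(\frac1{p-\lambda}+\frac1\lambda\Big).
$$
This is the stated bound. ∎

In [1], the sender decides when a position is transmitted. To cover that architecture, replace (2) by the following *broadcast model*.

Follower $j$ sends $x_j+n_j$, with $\|n_j\|\le\delta$, at time $0$ and at instants of its own choosing. Its neighbors hold the last value, and pinned followers also see $x_0$. The input and the triggering rule of an agent depend causally on its own state and on these signals, so the repetition of a held value goes unnoticed. The network is assumed well posed also when the signals $x_j+n_j$ are prescribed.

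We call a protocol *quiescent* if an agent applies no input as long as its state and all its signals have been zero. The control law of [1], with its filter started at zero, has this property whatever its gains and thresholds do.

**Corollary 1.** *Theorems 1 and 2(a) hold for quiescent protocols in the broadcast model, with any triggering rule.*

*Proof.* In a test run, choose the noise so that $x_j+n_j=\hat x_j$. Properties (M1) and (M2) are unchanged.

By induction, the followers of depth at least $k+1$ are at rest at the origin up to $s_k$. They send only zeros in slot $k$, so those of depth at least $k+2$ stay at rest through that slot. This has two consequences. A follower of depth $D$ applies no input before $s_{D-1}$. Also, on every $\mathcal P_D$ with $D\ge k+2$, the followers $1,\dots,k+1$ behave in the same way until $s_{k+1}$, while the others are idle. These facts replace the two uses of (M3). ∎

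**Remark 1.** Protocols that are not quiescent and pass messages through exact transmission times have a channel beyond (2). No lower bound is claimed for them.

### 3.3. The fully distributed protocol

We now match Theorem 2(a). Each follower learns its depth from the motion of a neighbor, and then tracks that neighbor with a slightly larger input.

In this subsection, time is rescaled once more by $\omega=\max\{n^{1/4},|\varsigma|\}$. The relative position $g=x_i-x_l$ of any two agents then satisfies
$$
\ddot g=w+u_i-u_l,\qquad |w|\le|g|+|\dot g|,\qquad |g(0)|,|\dot g(0)|\le2 . \tag{7}
$$
Put
$$
a_j=400j,\qquad A_j=a_j^2,\qquad h_j=4/a_j,\qquad t_0=0,\quad t_j=t_{j-1}+2h_j ,
$$
with $a_0=A_0=0$. We call $[t_{j-1},t_j]$ *window $j$*. Every follower runs the following workflow.

1. A pinned follower takes rank $1$ at time $0$, with the leader as its parent.
2. A follower without a rank applies no input. In window $j$ it computes, on each link, $\Delta=y(t_j)-2y(t_j-h_j)+y(t_{j-1})$. If $|\Delta|>8$ on some link, it takes rank $j+1$ at time $t_j$ and adopts the first such neighbor as its parent.
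3. A follower of rank $j$ applies $u=A_jb$ during window $j$.
4. It samples the link to its parent at the times $t_j+kh_j$, $k\ge-1$, obtaining values $y_k$. For $k\ge0$ it applies, componentwise,
$$
u(t)=-A_j\operatorname{sgn}\Big(y_k+\frac{y_k-y_{k-1}}{h_j}\Big),\qquad t\in[t_j+kh_j,\ t_j+(k+1)h_j). \tag{8}
$$

**Theorem 3.** *This protocol is fully distributed and has effort at most $CD^2$ on every graph of depth $D$. In every admissible run the tracking errors are at most $CD^2$, and consecutive sampling instants of a follower are at least $1/(CD)$ apart. In particular, there is no Zeno behavior.*

*Proof.* Let $\mu=\max\{|g|,|\dot g|\}$. Gronwall's inequality applied to (7) gives
$$
\mu(t)\le2e^{2t}+\int_0^te^{2(t-t')}|u_i-u_l|(t')\,dt' . \tag{9}
$$
Since $t_j\le(1+\ln j)/50$, the first term is at most $3j$ for $t\le t_j$. Over two consecutive windows, the exponential factor in the integral is at most $1.1$. Note also that $2h_jA_j=8a_j$.

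*Ranks equal depths.* We show by induction that, at time $t_{j-1}$, exactly the followers of depth at most $j$ have a rank, and that it equals their depth. This holds for $j=1$.

Assume it for $j$, and consider a follower without a rank and one of its neighbors. The neighbor has depth at least $j$, so neither agent has applied any input before window $j$. By (9), $\mu\le3j+8.8a_j\le9a_j$ in that window.

The second difference of $g$ is $h_j^2$ times a weighted average of $\ddot g$. Hence $w$ contributes at most $18a_jh_j^2<1$ to $|\Delta|$, and the noise contributes at most $4$. The neighbor's input contributes $A_jh_j^2=16$ if its depth is $j$, and nothing otherwise. So $|\Delta|\ge11$ in the first case and $|\Delta|\le5$ in the second. Exactly the followers of depth $j+1$ take rank $j+1$, each with a parent of depth $j$.

*The errors are bounded.* Let $g$ be the position of a follower of depth $j$ relative to its parent. Put $\sigma=g+\dot g$ and $R=60a_j$. The parent's input vanishes before window $j-1$ and never exceeds $A_{j-1}$. By (9), in window $j$,
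$$\mu\le3j+1.1\,(8a_{j-1}+16a_j)\le27a_j .$$
Thus $|g|,|\sigma|\le54a_j$ there.

As long as $|g|,|\sigma|\le R$, we have $|\dot g|\le2R$ and $|w|\le3R$. Consequently
$$
|\dot\sigma-u|\le5R+A_{j-1}<A_j, \tag{10}
$$
because $A_j-A_{j-1}=160000(2j-1)>120000j=5R$. In particular, $|\dot\sigma|$ and $|\ddot g|$ are at most $2A_j$. The argument of the sign in (8) then differs from the current $\sigma(t)$ by at most
$$1+2/h_j+A_jh_j+2A_jh_j<13a_j .$$
By (10), any component of $\sigma$ that exceeds $13a_j$ in absolute value moves toward zero. Hence $|\sigma|\le54a_j$ persists, and $\dot g=\sigma-g$ preserves $|g|\le54a_j$. The bound $R$ is therefore never reached.

Summing over at most $D$ links bounds the tracking errors by $CD^2$. The inputs satisfy $|u|\le A_D$, and sampling instants are at least $h_D$ apart. Undoing the rescaling gives $\Gamma\le160000\sqrt n\,\omega^2D^2$. ∎

**Remark 2.** Suppose that depths and parents are given, and that relative velocities are also measured, with error at most $V\ge1$. Apply the relay from time $0$ to the measured $\sigma$, with $A_j=26Vj$ and $h_j=1/A_j$. The held value differs from $\sigma(t)$ by at most $1+V+2\le4V$, so the last part of the proof applies with $R=5V$ and gives effort $O(VD)$. By Theorem 1, this beats every position-only protocol for large $D$ whenever $V=o(D/\ln^2D)$. In a deep network, discarding even a very noisy velocity sensor raises the required effort.

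### 3.4. The depth-tuned protocol

It remains to match Theorem 1. Give each follower of depth $j$ a parent of depth $j-1$, and let $y$ be its signal on that link. It applies the filter
$$
u=-K_j(s)\,y,\qquad K_j(s)=\frac{(p_j^2+2p_j)s+p_j^2}{s+2p_j+1}, \tag{11}
$$
started at zero, where
$$
p_j=\frac1{d_j},\qquad d_j=d\,2^{3\nu(j)/4},\qquad d=\frac{\varepsilon\ln D}{D}.
$$
This is the controller structure of [1], namely $u=-\alpha cy-\alpha w$ and $\dot w=-\gamma w-\beta cy$, with parameters that vary from agent to agent. Most followers are fast, which keeps the total lag small. The few slow ones remove the noise accumulated upstream.

**Theorem 4.** *There are $\varepsilon>0$ and $D_1$, depending only on $\varsigma$, such that for $D\ge D_1$ the protocol (11) has effort at most $CD^2/\ln^2D$ on every graph of depth at most $D$. Without noise, it achieves asymptotic consensus from every initial state.*

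*Proof.* The number $\varepsilon$ is fixed in Step 2, and the constants before that point do not depend on it. We take $D$ so large that $dD\ge1$ and that $dD^{3/4}$, which bounds every $d_j$, is as small as needed.

*Step 1: transfer functions.* Put $\Lambda=1/(s+1)$. Direct calculation gives
$$
T_j:=\frac{K_j}{s^2+K_j}=\frac{p_j^2}{(s+p_j)^2}\,(1+2d_js\Lambda),\qquad \frac1{s^2+K_j}=B_j\Lambda,
$$
where $B_j=1/(s+p_j)+(p_j+1)/(s+p_j)^2$. Since $\|p/(s+p)\|_1=1$ and $\|s/(s+p)\|_1=2$ for $p>0$, we have
$$\|B_j\|_1\le3d_j,\qquad \|s^rT_j\|_1\le(2/d_j)^r(1+4d_j),\quad r=0,1,2 .$$

For $i\le j$, write $T_{ij}=T_i\cdots T_j$, $m=j-i+1$ and $M_{ij}=\max_{i\le k\le j}d_k$. Attach $s^r$ to the factor with the largest $d_k$. Lemma 2 then yields
$$
\|s^rT_{ij}\|_1\le CM_{ij}^{-r}e^{16dm},\qquad M_{ij}\ge d(m/2)^{3/4},\qquad \sum_{k=1}^Dd_k\le5\varepsilon\ln D . \tag{12}
$$

Number the agents on a branch of the tree by their depths. Write $x_j-x_{j-1}=g_j+r_j$, where $r_j$ is the linear combination of $e^{-t}$ and $te^{-t}$ with the same initial position and velocity. Then $r_j,\dot r_j,\ddot r_j$ are bounded by $C$, the function $g_j$ has zero initial data, and
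$$
\ddot g_j=W_j+u_j-u_{j-1},\qquad W_j=w_j+\varsigma\dot g_j,\qquad u_j=-K_j(g_j+\eta_j).
$$
Here $\eta_j=n_{j,j-1}+r_j$ and $w_j=\varphi(t,x_j)-\varphi(t,x_{j-1})+\varsigma\dot r_j-\ddot r_j$. Thus $\|\eta_j(t)\|\le C$ and $\|w_j(t)\|\le\|g_j(t)\|+C$. Solving the loop gives
$$
g_j=B_j\Lambda(W_j-u_{j-1})-T_j\eta_j, \tag{13}
$$
$$
u_j=T_j(u_{j-1}-W_j)-s^2T_j\eta_j. \tag{14}
$$
Suprema below are first taken over a finite time interval, on which they are finite. The resulting bounds do not depend on the interval.

*Step 2: relative positions.* We have $\|\Lambda W_j\|_\infty\le C(\|g_j\|_\infty+1)$. Since $d_j$ is small, (13) implies
$$
\|g_j\|_\infty\le6d_j\|\Lambda u_{j-1}\|_\infty+C. \tag{15}
$$
By (14), $\Lambda u_j=\xi_j+\psi_j$, where
$$
\xi_0=0,\qquad \xi_j=T_j(\xi_{j-1}-\Lambda W_j),\qquad \psi_j=-\sum_{i=1}^j(sT_{ij})(s\Lambda)\eta_i .
$$
From (12) and $1/d\le D$,
$$\|\psi_j\|_\infty\le CD^{16\varepsilon}d^{-1}\sum_{m\le D}m^{-3/4}\le CD^{5/4+16\varepsilon}=:Z .$$
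Put $Y_j=\|\xi_j\|_\infty+Z$, so that $\|\Lambda u_j\|_\infty\le Y_j$. By (15),
$$Y_j\le(1+Cd_j)Y_{j-1}+C .$$
With (12), this gives $Y_j\le CD^{5/4+C\varepsilon}$. Fix $\varepsilon$ so that this exponent is at most $1.3$ and $16\varepsilon\le0.01$. Since $d_j\ge1/D$, we obtain
$$
\|g_j\|_\infty+\|w_j\|_\infty\le Cd_jD^{1.3}. \tag{16}
$$
So the position errors are bounded. Multiplying (13) by $s$ shows that the velocity errors are bounded too.

*Step 3: inputs.* Iterating (14) gives
$$
u_j=-\sum_{i=1}^jT_{ij}w_i-\varsigma\sum_{i=1}^jsT_{ij}g_i-\sum_{i=1}^js^2T_{ij}\eta_i .
$$
We bound the three sums by (12) and (16), using $e^{16dm}\le D^{0.01}$.

The first sum is at most $CD^{1.31}\ln D$.

The second is at most $CD^{1.31}\sum_id_i/M_{ij}$. Each term with $m\le D^{0.6}$ is at most $1$. The other terms add up to at most $5dD/\big(d(D^{0.6}/2)^{3/4}\big)\le CD^{0.55}$. So the second sum is at most $CD^{1.91}$.

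For the third sum, splitting at $m=1/d$ gives
$$
\frac C{d^2}\sum_{m=1}^D\frac{e^{16dm}}{m^{3/2}}\le\frac C{d^2}\big(1+D^{0.01}\sqrt d\,\big)\le\frac C{d^2}.
$$
Altogether, $\|u_j\|_\infty\le CD^2/\ln^2D$.

*Step 4: the noise-free case.* For an arbitrary initial state, the same estimates show that $g_j$ and $u_j$ are bounded. Now $\eta_j\to0$ and $\|w_j(t)\|\le\|g_j(t)\|+o(1)$. Taking upper limits in (13) gives
$$\limsup_{t\to\infty}\|g_j\|\le6d_j\limsup_{t\to\infty}\|u_{j-1}\| .$$
Since $u_0=0$ and $K_j$ is stable, induction on $j$ yields $g_j\to0$ and $u_j\to0$. Multiplying (13) by $s$ then yields $\dot g_j\to0$. ∎

For $D<D_1$ one may use the design for $D_1$. Together with Theorem 1, this shows that the optimal effort on every graph of depth $D\ge2$ lies between $C^{-1}D^2/\ln^2D$ and $CD^2/\ln^2D$.

**Remark 3.** The filter (11) does not depend on $\delta$, and it can be run on held samples. Let $V_D$ bound the relative velocities in all admissible runs at level $2$, and sample with period $1/(2V_D)$. By the continuity argument of (M2), the hold error never exceeds $1/2$, so the total measurement error stays below $2$. The effort at most doubles.

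**Remark 4.** Diffusive coupling can be exponentially worse than these bounds. Consider the control law of [1] driven by (2), with constant gains $c_i>0$, unit weights and one pinned follower. Let $H$ be the grounded Laplacian. For $\varphi(t,x)=x$, each eigenvalue $\theta$ of $\operatorname{diag}(c_i)H$ contributes the characteristic factor
$$(s^2-\varsigma s-1)(s+\gamma)+\alpha\theta(s+\gamma-\beta),$$
which has a positive root if $\alpha\theta\le1$. The all-ones vector shows that $\lambda_{\min}(H)\le1/N$, so bounded errors require $\alpha\max_ic_i>N$. Noise enters the input directly with this gain, so $\Gamma\ge N$. On a complete binary tree pinned at its root, this is $2^D-1$.

## 4. Numerical results

Inequality (5) is explicit and can be evaluated without simulation. The example of [1] has $\rho=2.45$ and velocity coefficient $-0.1$, which gives $\lambda\approx0.9686$. The table lists the depth that no protocol can exceed with a given ratio of actuator bound to $\rho\delta$.

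| Effort $\Gamma$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|
| Upper bound on $D$ | $8$ | $39$ | $167$ | $682$ |

These values refer to the whole class of forces with these constants, not to the particular pendulum simulated in [1]. The constants in Theorems 3 and 4 are large and have not been optimized, so the upper and lower bounds match in order only.

## 5. Conclusion

We have determined the order of the peak input needed for bounded leader tracking by second-order Lipschitz agents that see only noisy positions and start within the noise level. It is $\rho\delta D^2/\ln^2D$ on every graph of depth $D$ when the rules may depend on the graph. For fully distributed protocols with a known noise level, the worst-case order is $\rho\delta D^2$, and requiring an input proportional to an unknown noise level makes it at least exponential. For quiescent broadcast strategies such as that of [1], no choice of adaptive law or triggering rule avoids the two polynomial lower bounds. The sharp constants, and the benefit of using transmission times as a separate channel, remain open.
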